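\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{mydef}{Definition}
\newtheorem{myass}{Assumption}
\newtheorem{myrem}{Remark}
\newtheorem{mylem}{Lemma}
\newtheorem{mythr}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathbb U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\be}{\bar\varepsilon}

\begin{document}

\title{Polynomial-Size Periodic Terminal Ingredients for Input-Constrained Data-Driven MPC with a Nearly Maximal Region of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Terminal ingredients are meant to let offline design replace a long prediction horizon in model predictive control (MPC). We show that, for linear time-invariant systems with input constraints only, they can do so with almost no loss in the region of attraction. Given $\delta\in(0,1)$ and a compact subset of $1-\delta$ times the null-controllable region, we construct periodically time-varying terminal sets that contain this subset and satisfy the terminal conditions exactly. Each set is described by copies of the input constraint. Their number is polynomial in the system order, in $1/\delta$, and in the aspect ratio of the input set, and the bound does not depend on the system matrices. The sets can be designed from noisy input-output data of a minimal system. For persistently exciting data, suitable tuning, and sufficiently small output noise, the resulting one-step data-driven MPC scheme is recursively feasible and practically exponentially stable from the whole subset, with a horizon equal to the observability index. In contrast, for some systems of order $n$, every linear parametrization of the predicted inputs needs $2^{\Omega(\sqrt n)}$ parameters to cover the null-controllable region scaled by one half. Time-invariant polyhedral terminal sets covering that much admit no system-independent size bound, even for $n=2$.
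\end{abstract}

\section{Introduction}
Model predictive control (MPC) enforces constraints by solving an optimization problem at every sampling instant. Stability is usually secured by a terminal set and a terminal cost \cite{rawlings}, and the guarantee covers the states from which the terminal set can be reached within the prediction horizon. If that set is small and the system has slow unstable modes, a large region of attraction requires a long horizon and hence a large online problem.

The same tension arises in data-driven MPC, where the fundamental lemma \cite{willems} replaces the model by a Hankel matrix of measurements \cite{coulson}. Stability has been proved with terminal equality constraints \cite{berberich}, with terminal ingredients designed from exact data \cite{design}, and without terminal ingredients for long horizons \cite{bongard}. Yang, Bai, Wang, and Shi \cite{yang} recently designed an ellipsoidal terminal set and a linear terminal feedback from noisy data. They argue that such an offline design reduces the online computation, and in their example a horizon of $6$ performs like a terminal-free horizon of $20$. Their stability theorem, however, holds only near the equilibrium. It leaves open how much online computation is needed if the controller must work on nearly all states that can be stabilized.

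The model-based literature offers several ways to enlarge the region of attraction. Long horizons cover every compact set in the interior of the viability kernel \cite{boccia}. Contractive polytopes approximate the maximal region \cite{blanchini} and can serve as terminal sets for short horizons \cite{grammatico,johansson,mulagaleti}. Time-varying terminal sets were used in \cite{limon,hanema}. Move blocking \cite{cagienard}, basis functions \cite{khan}, and coarse time grids \cite{shin} reduce the number of variables. To our knowledge, none of these methods reaches a nearly maximal region with a problem size that is polynomial in the order and the accuracy, uniformly over all systems.

Such a result faces two difficulties. First, reachable sets have small approximate descriptions by classical results on zonoids \cite{schechtman,blm,talagrand}, recently improved in \cite{reis}, but these approximations are not invariant. A slow system makes far less progress in one step than the approximation error, so the error cannot be paid at every step. Second, the number of time scales between one sampling interval and the slowest mode is unbounded. Even a fixed cost per time scale is therefore too much.

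We overcome both difficulties. The contributions are as follows.
\begin{enumerate}
\item For systems of order $n$ with input constraints only, we construct periodic sets that are exactly invariant as a sequence and lose only a factor $1-\delta$. Each uses
\[
O\big(\kappa^2n^{11}\delta^{-3}\log(2\kappa n/\delta)\big)
\]
copies of the input set, where $\kappa$ is its aspect ratio and the constant is absolute (Theorem~\ref{thm:sets}).
\item We design these sets from noisy data and insert them into the scheme of \cite{yang}. For suitable tuning and sufficiently small noise, any horizon $L$ not shorter than the initialization window gives practical exponential stability from a prescribed compact subset of $1-\delta$ times the null-controllable region (Theorem~\ref{thm:mpc}).
\item We show that, in the worst case, no such size bound holds for linear terminal feedback, move blocking, fixed basis functions, or time-invariant polyhedral terminal sets (Theorem~\ref{thm:lower}).
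\end{enumerate}

Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:main} presents the results and discusses their scope, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

\textit{Notations}: The Euclidean norm is $\|\cdot\|$, its unit ball is $\mathbb B$, and $\|x\|_P^2=x^\top Px$. The depth-$k$ Hankel matrix of a sequence is $H_k(\cdot)$. Sums of sets are Minkowski sums. For a row vector $v$, the support function of a compact convex set $Z$ is $h_Z(v)=\max_{z\in Z}vz$; inclusions between such sets are equivalent to inequalities between their support functions. We write $e(x)=\exp(2\pi\mathrm ix)$, and $\|x\|_\Z$ is the distance from $x$ to the nearest integer. Constants in $O(\cdot)$ are absolute, except in Appendix~\ref{app:mpc}.

\section{Preliminaries}\label{sec:pre}
\subsection{System Description}
Consider the unknown controllable and observable system
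\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,
\end{equation}
with dimensions $n_x,n_u,n_y$. The goal is regulation to the origin subject to $u_t\in\U$. There are no state or output constraints. Inputs are known exactly. Outputs are measured, both offline and online, as $\tilde y_t=y_t+\varepsilon_t$ with $\|\varepsilon_t\|\le\be$.

\begin{myass}\label{ass:U}
The set $\U$ is compact and convex, and $\mathbb B\subseteq\U\subseteq\kappa\mathbb B$.
\end{myass}

Every compact convex set with the origin in its interior satisfies this after a linear change of input coordinates. For symmetric $\U$, John's theorem allows $\kappa=\sqrt{n_u}$. We abbreviate $h=h_\U$. This function is $\kappa$-Lipschitz, and $\|w\|\le h(w)\le\kappa\|w\|$.

\subsection{Fundamental Lemma and Extended State}
Let $\{u^d_k,\tilde y^d_k\}_{k=0}^{N-1}$ be the offline data, let $l$ be an upper bound on the observability index, and let $L$ be the prediction horizon.

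\begin{myass}\label{ass:pe}
We have $L\ge l$, and $H_{L+l+n_x}(u^d)$ has full row rank.
\end{myass}

By the fundamental lemma \cite{willems}, for each $k\le L+l$, the trajectories of \eqref{sys} of length $k$ are then exactly the pairs $(H_k(u^d)\alpha,H_k(y^d)\alpha)$.

The extended state is $\xi_t=(u_{[t-l,t-1]},y_{[t-l,t-1]})\in\R^{n_\xi}$, and $\tilde\xi_t$ is its noisy version. The extended states that \eqref{sys} can produce form a subspace $\cV$. By observability, $x_t$ is a linear function of $\xi_t$, and $\xi_{t+1}$ is a linear function of $(\xi_t,u_t)$.

\subsection{Problem Formulation}
Let $\cC_k$ be the set of $\xi\in\cV$ that inputs in $\U$ can steer to zero in $k$ steps. The \emph{null-controllable region} is $\cC=\bigcup_k\cC_k$. By controllability, $\cC_{n_x+l}$ is a neighborhood of the origin in $\cV$. No admissible controller reaches this neighborhood from outside $\cC$, so $\cC$ is the largest possible region of attraction. Moreover, $\cC_k$ lies in the interior of $\cC_{k+n_x+l}$ relative to $\cV$. Hence every compact subset of $\cC$ lies in some $\cC_k$.

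\begin{mydef}
A set has \emph{size} at most $s$ if it equals $G_1\U+\dots+G_s\U$ for some real matrices $G_i$.
\end{mydef}

Membership in such a set costs $sn_u$ variables, $s$ copies of the input constraint, and one vector equation. This is comparable to $s$ extra prediction steps. The problem is the following: \textit{Given a compact set $\cK\subset(1-\delta)\cC$, design from the data an MPC scheme that is practically exponentially stable from $\cK$, with a horizon and a terminal set size that are polynomial in the dimensions, $\kappa$, and $1/\delta$, uniformly in the system and in $\cK$.}

\section{Main Results}\label{sec:main}
\subsection{Data-Driven MPC with Periodic Terminal Ingredients}
At time $t$, the controller solves
\begin{subequations}\label{mpc}
\begin{align}
\min_{\alpha,\sigma,\bar u,\bar y,w,\vartheta}\quad&\sum_{k=0}^{L-1}\big(\|\bar u_k\|_R^2+\|\bar y_k\|_Q^2\big)+\lambda_f\vartheta^2+\lambda_\alpha\be^{\beta_\alpha}\|\alpha\|^2+\lambda_\sigma\be^{-\beta_\sigma}\|\sigma\|^2\\
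\text{s.t.}\quad&\bar u=H_{L+l}(u^d)\alpha,\qquad \bar y+\sigma=H_{L+l}(\tilde y^d)\alpha,\\
&\bar\xi_0=\tilde\xi_t,\qquad \bar u_0,\dots,\bar u_{L-1}\in\U,\\
&\hat\Pi\bar\xi_L=\sum_{i=1}^sG_{t+L,i}w_i,\qquad w_i\in\vartheta\U,\qquad \mu\|\bar\xi_L\|_P\le\vartheta\le1,\label{term}
\end{align}
\end{subequations}
and applies $u_t=\bar u_0^*$. Here $\bar u,\bar y$ are indexed from $-l$ to $L-1$, and $\bar\xi_k$ is the extended state formed from them. As in \cite{yang}, we take $Q,R\succ0$ and $\lambda_\alpha,\lambda_\sigma,\beta_\alpha,\beta_\sigma>0$ with $\beta_\alpha+\beta_\sigma<2$.

Only the terminal cost and the constraint \eqref{term} differ from \cite{yang}. Their matrices are specified in Section~\ref{sec:design}. The problem is convex, and it is a second-order cone program if $\U$ is a polytope or an ellipsoid. Restricting $\alpha$ to the row space of the stacked Hankel matrix does not change the optimum and makes the number of variables independent of $N$.

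\subsection{Periodic Sets of Polynomial Size}
Let $F\in\R^{n\times n}$ be invertible with spectral radius below one, and let $G\in\R^{n\times n_u}$. Define
\[
\cR_k=\sum_{t=0}^{k-1}F^tG\U,\qquad 0\le k\le\infty .
\]
If all eigenvalues of $A$ lie outside the closed unit disk and $(F,G)=(A^{-1},-A^{-1}B)$, then $G\U+FX$ is the set of states that can be moved into $X$ in one step. In that case $\cR_k$ consists of the states that can be steered to zero in $k$ steps.

We start with a sampling lemma, whose proof is essentially Schechtman's \cite{schechtman}.

\begin{mylem}\label{lem:sample}
Let $Z\subset\R^n$ have finite size, and let $\epsilon\in(0,1)$. There is a set $Z'$ of size $O(\kappa n^2\epsilon^{-2}\log(2\kappa n/\epsilon))$ with $(1-\epsilon)Z\subseteq Z'\subseteq Z$.
\end{mylem}
\textit{Proof}: See Appendix~\ref{app:sample}.

We call $Z'$ an \emph{$\epsilon$-sample} of $Z$. The next notion lets us pay the sampling error once per time scale instead of once per step.

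\begin{mydef}
An \emph{$(M,bM)$-bridge} of loss $\epsilon<1$ and size $s$ is a sequence $W_0=\{0\},W_1,\dots,W_b$ of sets of size at most $s$ such that
\[
W_{i+1}\subseteq\cR_M+F^MW_i\quad(0\le i<b),\qquad W_i\supseteq(1-\epsilon)\cR_{iM}\quad(0\le i\le b).
\]
\end{mydef}

If $Z$ is an $\epsilon$-sample of $\cR_M$, then $\{0\},\,Z,\,Z+F^MZ$ is an $(M,2M)$-bridge of loss $\epsilon$. We call it a \emph{doubling bridge}. Bridges compose like the digits of a counter, in the spirit of the logarithmic method of Bentley and Saxe \cite{bentley}.

\begin{mylem}\label{lem:compose}
Let $(Y_k)$ be a $(1,M)$-bridge of loss $\epsilon$ and size $s$. Let $(W_i)$ be an $(M,bM)$-bridge of loss $\epsilon'<1-\epsilon$ and size $s'$. Then
\[
Y'_{iM+k}=Y_k+(1-\epsilon)F^kW_i,\qquad 0\le k<M,\quad 0\le iM+k\le bM,
\]
is a $(1,bM)$-bridge of loss $\epsilon+\epsilon'$ and size $s+s'$.
\end{mylem}
\textit{Proof}: The lower inclusion follows from $\cR_{iM+k}=\cR_k+F^k\cR_{iM}$. For $k\ge1$, the inclusion $Y'_{iM+k}\subseteq G\U+FY'_{iM+k-1}$ is inherited from $(Y_k)$. For $k=0$ and $i\ge1$,
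\[
Y'_{iM}\subseteq(1-\epsilon)(\cR_M+F^MW_{i-1})\subseteq Y_M+(1-\epsilon)F^MW_{i-1}\subseteq G\U+FY'_{iM-1}.
\]
The sizes add. \hfill$\square$

Doubling bridges alone compress a horizon $T$ to a size polynomial in $\log T$. To remove the dependence on $T$, we show that only polynomially many scales need a doubling bridge. Each remaining range of scales can be crossed by one bridge, however long it is.

Write the eigenvalues of $F$, with multiplicity, as $\exp(-\gamma_j)e(\theta_j)$, where $\gamma_j>0$ and $\theta\in[0,1)^n$. Fix $\epsilon\in(0,1/30]$. Let $K=64\kappa n^5$, let $J$ be the least power of two with $J\ge K/\epsilon$, and put
\begin{equation}\label{par}
\Delta=32J^2,\qquad\Gamma=(n+2)!\,(n\Delta)^{n+1},\qquad\Lambda=\Gamma^2 .
\end{equation}
The set of \emph{rates} collects the decay rates and the low-order beat frequencies:
\[
\Sigma=\{1,\gamma_1,\dots,\gamma_n\}\cup\{\|k\cdot\theta\|_\Z:\ k\in\Z^n,\ \|k\|_\infty\le\Delta\}.
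\]
It may have exponentially many elements, but they form few clusters.

\begin{mylem}\label{lem:rates}
The following statements hold.
\begin{enumerate}
\item The nonzero rates lie in at most $2n+2$ intervals of the form $[\eta,\Gamma\eta]$ with $\eta>0$.
\item For each $\eta\in(0,1/\Gamma)$ there is $\nu\in\R^n$ with $\|\nu\|_\infty\le\Gamma\eta$ such that $k\cdot(\theta-\nu)\in\Z$ for all $k\in\Z^n$ with $\|k\|_\infty\le\Delta$ and $\|k\cdot\theta\|_\Z\le\eta$.
\end{enumerate}
\end{mylem}
\textit{Proof}: See Appendix~\ref{app:rates}.

\begin{mylem}\label{lem:long}
Let $M<M'$ be powers of two such that no rate lies in $[1/(\Lambda M'),\Lambda/M]$. Then there is an $(M,M')$-bridge of loss $19\epsilon$ and size $O(\kappa^2n^7\epsilon^{-3}\log(2\kappa n/\epsilon))$.
\end{mylem}
\textit{Proof}: See Appendix~\ref{app:long}.

The idea is to factor $F=SU$. On the modes that survive for $M$ steps, $S$ is a slow drift and $U$ is a rotation that has already averaged out. A single small set then fits inside $\cR_M$ together with all its rotations by powers of $U$, and the drift is handled by move blocking. Splitting an orbit into a slow part and an equidistributed part is a standard device in number theory \cite{greentao}.

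\begin{mythr}\label{thm:sets}
Suppose that Assumption~\ref{ass:U} holds. Let $F\in\R^{n\times n}$ be invertible with spectral radius below one, let $G\in\R^{n\times n_u}$, and let $\delta\in(0,1)$. There is a periodic sequence of sets $(X_t)_{t\in\Z}$ with
\begin{equation}\label{inv}
X_t\subseteq G\U+FX_{t+1},\qquad(1-\delta)\cR_\infty\subseteq X_t\subseteq\cR_\infty\qquad\text{for all }t,
\end{equation}
such that every $X_t$ has size $O(\kappa^2n^{11}\delta^{-3}\log(2\kappa n/\delta))$.
\end{mythr}
\textit{Proof}: See Appendix~\ref{app:sets}.

\begin{myrem}\label{rem:comp}
The period $T$ depends on the system, but the $T$ sets need not be stored. Their matrices are products of stored samples, matrix powers, and geometric sums, with exponents read off from $t$. We claim no polynomial bound on the offline work, since Lemma~\ref{lem:rates} searches exponentially many integer vectors. Using only doubling bridges avoids this search. It gives size $O(\kappa n^2\delta^{-2}r^3\log(2\kappa nr/\delta))$ with $r=\log_2T$, which is the better bound for moderate $T$.
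\end{myrem}

\subsection{Terminal Ingredient Design from Noisy Data}\label{sec:design}
The offline design has parameters $\rho\in(0,1)$ and $\mu,\lambda_f>0$, and it consists of three steps.
\begin{enumerate}
\item Let $\tilde\Xi_0$ and $\tilde\Xi_1$ have the columns $(\tilde\xi_k^d,u_k^d)$ and $\tilde\xi^d_{k+1}$, respectively, for $l\le k<N$. Obtain $\tilde\Xi_{\rm tr}$ from $\tilde\Xi_0$ by setting its singular values below $\sqrt{\be}$ to zero. Put $[\hat A\ \ \hat B]=\tilde\Xi_1\tilde\Xi_{\rm tr}^\dagger$.
\item Let $\hat\Pi$ be the spectral projector of $\hat A$ for the eigenvalues of modulus above $\rho$. On its image, put $F=\rho\hat A^{-1}$ and $G=-\hat A^{-1}\hat\Pi\hat B$. Apply Theorem~\ref{thm:sets} with $\delta/2$ to obtain $X_t=\sum_{i=1}^sG_{t,i}\U$. If $\hat\Pi=0$, put $X_t=\{0\}$.
\item Define $P\succeq0$ by $\|\xi\|_P^2=\sum_{k\ge0}\rho^{-2k}\|\hat A^k(I-\hat\Pi)\xi\|^2$.
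\end{enumerate}
The estimate $(\hat A,\hat B)$ enters only the terminal ingredients. In terms of the sublinear function
\[
\phi_t(\xi)=\min\{\vartheta\ge0:\ \hat\Pi\xi\in\vartheta X_t,\ \mu\|\xi\|_P\le\vartheta\},
\]
Problem \eqref{mpc} has the terminal set $\{\phi_{t+L}\le1\}$ and the terminal cost $\lambda_f\phi_{t+L}^2$.

\subsection{Recursive Feasibility and Practical Exponential Stability}
\begin{mythr}\label{thm:mpc}
Fix the system \eqref{sys} and the noise-free offline trajectory, and suppose that Assumptions~\ref{ass:U} and~\ref{ass:pe} hold. Let $\delta\in(0,1)$, and let $\cK\subset(1-\delta)\cC$ be compact. Choose $\rho<1$ sufficiently close to one, then $\mu$ sufficiently small, and then $\lambda_f$ sufficiently large. There are $\be_{\max},c>0$ and $\varrho\in(0,1)$ such that the following holds for every $\be\in(0,\be_{\max}]$ and all offline and online noise bounded by $\be$.
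\begin{enumerate}
\item The design is well defined, every terminal set contains $\cK$, and
\[
s=O\big(\kappa^2n_x^{11}\delta^{-3}\log(2\kappa n_x/\delta)\big).
\]
\item For every $t$ and every $\xi\in\cV$ with $\phi_t(\xi)\le1$, there is $u\in\U$ for which the true output $y$ and the true successor $\xi^+$ satisfy
\[
\lambda_f\phi_{t+1}(\xi^+)^2+\|u\|_R^2+\|y\|_Q^2\le\lambda_f\phi_t(\xi)^2 .
\]
\item For every initial time $t_0$ and every $\xi_{t_0}\in\cK$, Problem \eqref{mpc} is feasible at all $t\ge t_0$. The closed loop satisfies $u_t\in\U$ and
\[
\|\xi_t\|\le c\varrho^{t-t_0}\|\xi_{t_0}\|+c\be^{\beta/2},\qquad\beta=\min\{\beta_\alpha,\beta_\sigma/2\}.
\]
\end{enumerate}
\end{mythr}
\textit{Proof}: See Appendix~\ref{app:mpc}.

One may take $L=l\le n_x$, so the whole online problem has polynomial size. Every compact subset of $\cC$ is covered for some $\delta$.

\subsection{Limits of Standard Designs}
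The terminal controller behind \eqref{inv} is nonlinear and time-varying. The next result shows what is lost without these features. Let $\cC_x$ be the set of states $x$ that admissible inputs can steer to zero in finite time.

\begin{mythr}\label{thm:lower}
Let $\U=[-1,1]$.
\begin{enumerate}
\item For every even $n$ and every sufficiently small $\eta>0$, there is a minimal single-input single-output system of order $n$ with the following property. Let $L\ge0$ and $c\in(0,1]$, and let $\mathcal E$ be a linear space of sequences of dimension $d\ge1$. Suppose that every state in $c\,\cC_x$ is driven asymptotically to zero by some admissible input with $(u_t)_{t\ge L}\in\mathcal E$. Then
\begin{equation}\label{lower}
c\sqrt n\le14\,(2+\log_2d+n\eta L).
\end{equation}
\item For every $s$ there is a minimal single-input single-output system of order two for which no control-invariant set $X$ with $\frac12\cC_x\subseteq X\subseteq\cC_x$ is the projection of a polyhedron with at most $s$ inequalities.
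\end{enumerate}
\end{mythr}
\textit{Proof}: See Appendix~\ref{app:lower}.

With $L=0$ and $c=1/2$, \eqref{lower} gives $d\ge2^{\sqrt n/28-2}$. This applies to move blocking, to fixed basis functions, and to interpolation between linear feedbacks, whatever constraints are imposed on the parameters. Under a linear terminal feedback, the input after the horizon lies in a space of dimension at most $n_\xi$, and $n_\xi=2n$ for $l=n$. For a sufficiently large fixed order, covering $\frac12\cC_x$ then requires $L\ge1/(n\eta)$, which is unbounded as $\eta\to0$.

\subsection{Discussion and Comparison with Existing Schemes}
Theorem~\ref{thm:mpc} replaces the local guarantee of \cite{yang} by one on nearly the whole null-controllable region. It requires neither a constraint qualification nor the feasibility of a semidefinite program. The multi-step and terminal-free results \cite{berberich,bongard,inherent} reach large regions by lengthening the horizon. By Theorem~\ref{thm:lower}, no choice of terminal set avoids this in the worst case if the terminal feedback is linear. That statement concerns nominal feasible sets, on which terminal ingredients certify convergence. It does not exclude convergence from other states when constraints are softened.

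The results have several limits. Size counts variables and constraints, not bits of precision. The tuning parameters, the constants $c$ and $\varrho$, and the tolerated noise depend on the system and are not quantified. We make no claim about closed-loop cost or about output constraints. Finally, the exponents are large and have not been optimized. We report no simulations and do not claim a speedup on small examples.

\section{Conclusion}\label{sec:con}
For input-constrained linear systems, a nearly maximal region of attraction does not require an online problem that grows with the time constants or exponentially with the order. Periodic terminal ingredients of polynomial size suffice, and they can be designed from data with sufficiently small noise. Linear input parametrizations and time-invariant polyhedral sets cannot match this in the worst case. Smaller exponents and a polynomial-time offline design are natural next steps.

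\appendix
\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
Write $Z=\sum_iG_i\U$. After restricting to the span of $Z$, we may assume that $\mathsf N(v)=\sum_i\|vG_i\|$ is a norm. Take an Auerbach basis $b_1,\dots,b_n$ for it: $\mathsf N(b_j)=1$, and every coordinate of $v$ in this basis is at most $\mathsf N(v)$ in modulus. The numbers $p_i=\frac1n\sum_j\|b_jG_i\|$ sum to one and satisfy $\|vG_i\|\le np_i\mathsf N(v)$.

Draw $i_1,\dots,i_s$ independently from $p$, and put $\tilde Z=\sum_{k=1}^s(sp_{i_k})^{-1}G_{i_k}\U$. If $\mathsf N(v)=1$, then $h_{\tilde Z}(v)$ is an average of $s$ independent variables in $[0,\kappa n]$ with mean $h_Z(v)\ge1$. By the Chernoff bound,
\[
\Pr\big(|h_{\tilde Z}(v)-h_Z(v)|>\tfrac\epsilon4h_Z(v)\big)\le2\exp\big(-s\epsilon^2/(48\kappa n)\big).
\]
The unit sphere of $\mathsf N$ has an $\epsilon/(16\kappa n)$-net with at most $(48\kappa n/\epsilon)^n$ points. For $s$ of the stated order, some outcome has relative error at most $\epsilon/4$ on the whole net. Both support functions are $\kappa n$-Lipschitz with respect to $\mathsf N$, so $|h_{\tilde Z}-h_Z|\le\frac\epsilon2h_Z$ everywhere. Take $Z'=\tilde Z/(1+\epsilon/2)$. \hfill$\square$

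\subsection{Proof of Lemma~\ref{lem:rates}}\label{app:rates}
Let $\mathcal Z$ be the set of nonzero $z=(k,p)\in\Z^{n+1}$ with $\|k\|_\infty\le\Delta$ and $|p|\le n\Delta$, and put $\chi(z)=k\cdot\theta-p$. Every nonzero beat frequency in $\Sigma$ equals $|\chi(z)|$ for some $z\in\mathcal Z$. List $\mathcal Z$ by increasing $|\chi|$, and keep each vector that is linearly independent of its predecessors. This gives at most $n+1$ vectors $z_i=(k_i,p_i)$.

Suppose that $z\in\mathcal Z$ equals $\sum_{i\le j}c_iz_i$. Cramer's rule, applied to a nonsingular integer minor, gives $|c_i|\le(n+1)!\,(n\Delta)^{n+1}$. Hence
\begin{equation}\label{cramer}
|\chi(z)|\le\Gamma|\chi(z_j)|.
\end{equation}
Taking $z_j$ to be the last kept vector that is not later than $z$, we get $|\chi(z_j)|\le|\chi(z)|\le\Gamma|\chi(z_j)|$. So $n+1$ intervals cover the nonzero beat frequencies, and $n+1$ more cover $1,\gamma_1,\dots,\gamma_n$.

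For the second statement, let $z_1,\dots,z_j$ be the kept vectors with $|\chi|\le\eta$. If there are none, take $\nu=0$. By \eqref{cramer} and $\Gamma\eta<1$, their span does not contain $(0,1)$. Therefore $k_1,\dots,k_j$ are linearly independent. By Cramer's rule, the equations $k_i\cdot\nu=\chi(z_i)$, $i\le j$, have a solution with $\|\nu\|_\infty\le\Gamma\eta$. Every $z=(k,p)\in\mathcal Z$ with $|\chi(z)|\le\eta$ lies in the span of $z_1,\dots,z_j$. By linearity $k\cdot\nu=\chi(z)$, that is, $k\cdot(\theta-\nu)=p$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:long}}\label{app:long}
Since $1$ is a rate, $M>\Lambda$. In particular, $J$ divides $M$ and $M/J\ge n$. Put $b=M'/M$, and write $h_\tau(v)=\sum_{t<\tau}h(vF^tG)$ for the support function of $\cR_\tau$. We use twice the following consequence of the Cayley--Hamilton theorem: if an $n\times n$ matrix $E$ has spectral radius at most $z\le1/n$, then
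\begin{equation}\label{ch}
E^n=\sum_{j<n}c_jE^j,\qquad\sum_{j<n}|c_j|\le(1+z)^n-1\le2nz .
\end{equation}

\textit{Step 1: Factorization.} Apply Lemma~\ref{lem:rates} with $\eta=1/(\Lambda M')$, and put $\omega=\theta-\nu$. Each beat frequency in $\Sigma$ is below $\eta$ or above $\Lambda/M$, and $n\Delta\Gamma\eta\le\Lambda/(2M)$. Thus, for integer $k$ with $\|k\|_\infty\le\Delta$,
\begin{equation}\label{dich}
k\cdot\omega\in\Z\qquad\text{or}\qquad\|k\cdot\omega\|_\Z\ge\Lambda/(2M),
\end{equation}
and the first case holds whenever $k\cdot\theta\in\Z$. Taking for $k$ differences and sums of two coordinate vectors, we see that equal eigenvalues have equal $e(\omega_j)$ and conjugate eigenvalues have conjugate $e(\omega_j)$. So there is a real matrix $U$ that acts as multiplication by $e(\omega_j)$ on the generalized eigenspace of the $j$th eigenvalue of $F$. Put $S=FU^{-1}$.

Let $\Pi$ be the real spectral projector of $F$ for the eigenvalues with $\gamma_j<\eta$. All other eigenvalues have $\gamma_j>\Lambda/M$. On the image of $\Pi$, the eigenvalues of $S$ are $\exp(-\gamma_j+2\pi\mathrm i\nu_j)$, with exponents of modulus at most $(1+2\pi\Gamma)\eta\le8/(\Gamma M')$. Let $S_0$ be the real principal logarithm of $S$ on this image, extended by zero on $\ker\Pi$. All these matrices commute. For a real row vector $v$ and real $t$, put $v_t=v\Pi\exp(tS_0)$. Then $v\Pi F^t=v_tU^t$ for integer $t$.

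\textit{Step 2: Averaging the rotation.} Let $E_j$ be the spectral projectors of $U$, with one index $j$ for each distinct eigenvalue $e(\omega_j)$. Define
\[
\|v\|_*=\kappa\sum_j\|vE_jG\|,\qquad\Phi(v)=\lim_{m\to\infty}\frac1m\sum_{t<m}h(vU^tG).
\]
The limit exists because the summand is almost periodic. The function $\Phi$ is sublinear, and $\Phi(vU)=\Phi(v)$. Both $\Phi$ and each map $v\mapsto h(vU^tG)$ are $1$-Lipschitz for the seminorm $\|\cdot\|_*$. Since $vE_jG$ is the long-run mean of $e(-t\omega_j)vU^tG$ and $h\ge\|\cdot\|$, we also have
\begin{equation}\label{comp}
\|v\|_*\le\kappa n\,\Phi(v).
\end{equation}

We claim that every integer interval $I$ with $|I|\ge M/J$ satisfies
\begin{equation}\label{equi}
\Big|\frac1{|I|}\sum_{t\in I}h(vU^tG)-\Phi(v)\Big|\le\frac{\|v\|_*}J .
\end{equation}
Consider the function $g(x)=h(\operatorname{Re}\sum_je(x_j)vE_jG)$ on a torus of dimension at most $n$. It satisfies $0\le g\le\|v\|_*$ and $g(t\omega)=h(vU^tG)$. Let $\tilde g$ be its convolution, in each variable, with the Fej\'er kernel of degree $\Delta$. Under this kernel $|e(x)-1|^2$ has mean $2/(\Delta+1)$, so
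\[
|g-\tilde g|\le\sqrt{2/(\Delta+1)}\,\|v\|_*\le\|v\|_*/(4J).
\]
The polynomial $\tilde g$ has at most $(2\Delta+1)^n$ coefficients, each at most $\|v\|_*$ in modulus. Let $g_0$ be the sum of those with $k\cdot\omega\in\Z$. For every other $k$, the mean of $e(t\,k\cdot\omega)$ over $I$ is at most $M/(\Lambda|I|)$ in modulus, by \eqref{dich}. As $\Lambda\ge2J^2(2\Delta+1)^n$, the mean of $\tilde g(t\omega)$ over $I$ is within $\|v\|_*/(2J)$ of $g_0$. Letting $|I|\to\infty$ gives $|\Phi(v)-g_0|\le\|v\|_*/(4J)$. These three estimates yield \eqref{equi}.

\textit{Step 3: The drift is slow.} For $\tau\in\{M,2M,\dots,bM\}$, put
\[
\Psi_\tau(v)=\int_0^\tau\Phi(v_t)\,dt ,
\]
so that $\Psi_\tau(vU)=\Psi_\tau(v)$. We claim that, for $t,t'\in[0,\tau]$,
\begin{equation}\label{markov}
\|v_t\|_*\le\frac K\tau\Psi_\tau(v),\qquad\|v_t-v_{t'}\|_*\le\frac{K|t-t'|}{\tau^2}\Psi_\tau(v).
\end{equation}
Let $f(x)=v_{x\tau}$ and $a_j=\max_{[0,1]}\|f^{(j)}\|_*$. The matrix $\tau S_0$ has spectral radius at most $8/\Gamma$, so \eqref{ch} gives $a_n\le(16n/\Gamma)\max_{j<n}a_j$.

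Let $p$ be the Taylor polynomial of $f$ of degree $n-1$ at zero. On $[0,1]$ we have $\|f^{(j)}-p^{(j)}\|_*\le a_n$ for $j<n$. Markov's inequality on $[0,1]$ states that $\max|q'|\le2n^2\max|q|$ for real polynomials $q$ of degree at most $n$, and it extends to seminorms by the Hahn--Banach theorem. Applying it repeatedly to $p$ gives
\[
a_j\le(2n^2)^j(a_0+2a_n),\qquad j<n .
\]
Since $\Gamma\ge64n(2n^2)^n$, we obtain $a_n\le(a_0+2a_n)/4$. Hence $a_n\le a_0/2$ and $a_1\le4n^2a_0$. It follows that $\|f\|_*\ge a_0/2$ on an interval of length $1/(8n^2)$. With \eqref{comp},
\[
a_0\le16n^2\int_0^1\|f(x)\|_*\,dx\le16\kappa n^3\,\Psi_\tau(v)/\tau .
\]
This proves \eqref{markov}.

Next we show that
\begin{equation}\label{live}
|h_\tau(v\Pi)-\Psi_\tau(v)|\le3\epsilon\Psi_\tau(v).
\end{equation}
Split $[0,\tau)$ into $J$ intervals of integer length $\tau/J$. On each, freeze $v_t$ at the left endpoint, both in $h_\tau(v\Pi)=\sum_{t<\tau}h(v_tU^tG)$ and in the integral $\Psi_\tau(v)$. By \eqref{markov} and $K/J\le\epsilon$, each changes by at most $\epsilon\Psi_\tau(v)$. By \eqref{equi} and \eqref{markov}, the frozen sum and the frozen integral differ by at most $\epsilon\Psi_\tau(v)$. This gives \eqref{live}.

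\textit{Step 4: The other modes decay early.} Put $d_t=\kappa\|v(I-\Pi)F^tG\|$, so that
\[
|h(vF^tG)-h(v\Pi F^tG)|\le d_t\le\kappa\big(h(vF^tG)+h(v\Pi F^tG)\big).
\]
Let $M_1=M/J$ and $q=\lfloor M_1/n\rfloor\ge M_1/(2n)$. The matrix $(I-\Pi)F^q$ has spectral radius at most $\exp(-\Lambda/(2nJ))\le2nJ/\Lambda$. By \eqref{ch}, $d_{t+nq}\le\sum_{j<n}|c_j|d_{t+jq}$ with $\sum_j|c_j|\le4n^2J/\Lambda\le\epsilon/(2\kappa)$. Summing over $t\ge0$ gives $\sum_{t\ge M_1}d_t\le\frac\epsilon{2\kappa}\sum_{t\ge0}d_t$. Therefore
\begin{equation}\label{tail}
\sum_{t\ge M_1}d_t\le\frac\epsilon\kappa\sum_{t<M_1}d_t\le\epsilon\big(h_M(v)+h_M(v\Pi)\big).
\end{equation}
By \eqref{markov}, $h_{M_1}(v\Pi)\le\epsilon\Psi_M(v)$. Dropping the first $M_1$ terms of $h_M(v)$ now gives
\[
h_M(v)\ge h_M(v\Pi)-\epsilon\Psi_M(v)-\epsilon\big(h_M(v)+h_M(v\Pi)\big).
\]
Together with \eqref{live}, this yields the first inequality in
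\begin{equation}\label{dead}
h_M(v)\ge(1-6\epsilon)\Psi_M(v),\qquad\sum_{t\ge M}d_t\le3\epsilon\,h_M(v).
\end{equation}
The second follows from \eqref{tail}, because $h_M(v\Pi)\le(1+3\epsilon)\Psi_M(v)\le2h_M(v)$.

\textit{Step 5: The bridge.} Let $Z$ be an $\epsilon$-sample of $\cR_M$, and put $Z_\star=(1-10\epsilon)\Pi Z$. For every integer $m$, \eqref{live} and \eqref{dead} give
\[
h_{Z_\star}(vU^m)\le(1-10\epsilon)(1+3\epsilon)\Psi_M(v)\le(1-\epsilon)(1-6\epsilon)\Psi_M(v)\le h_Z(v).
\]
Using also the lower bound in \eqref{live}, we obtain
\begin{equation}\label{core}
U^mZ_\star\subseteq Z\quad\text{for all }m,\qquad h_{Z_\star}\ge(1-14\epsilon)\Psi_M .
\end{equation}

For $1\le i\le b$, let $m_i$ be the least element of $\{1,2,4,\dots\}$ with $m_i\ge i/J$. Cut $\{1,\dots,i\}$ after each multiple of $m_i$, and call this partition $\mathcal P_i$. It has at most $J$ blocks, each of diameter at most $2i/J$. Every block of $\mathcal P_{i+1}$ is a union of blocks of $\mathcal P_i$ and possibly $\{i+1\}$. Define $V_0=W_0=\{0\}$ and
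\[
V_i=\sum_{I\in\mathcal P_i}U^{iM}\Big(\sum_{p\in I}S^{(i-p)M}\Big)Z_\star,\qquad W_i=Z+F^MV_{i-1}\qquad(1\le i\le b).
\]
The size of $W_i$ is at most $J+1$ times that of $Z$, which is the claimed bound.

For any matrices $A_1,A_2$ we have $(A_1+A_2)Z_\star\subseteq A_1Z_\star+A_2Z_\star$. Splitting the blocks of $\mathcal P_{i+1}$ in this way and using \eqref{core} gives
\[
V_{i+1}\subseteq U^{(i+1)M}Z_\star+F^MV_i\subseteq W_{i+1}.
\]
Thus $V_i\subseteq W_i$ for all $i$, and so $W_{i+1}\subseteq\cR_M+F^MW_i$.

It remains to bound $W_i$ from below. Let $i\ge1$ and $\tau=iM$. Fix $t\in[0,M]$ and $I\in\mathcal P_i$, and put $x_p=v_{(i-p)M+t}$. By \eqref{markov}, $\|x_p-x_{p'}\|_*\le2\epsilon\Psi_\tau(v)/\tau$ for $p,p'\in I$. Comparing each $x_p$ with the average over $I$ gives
\[
\Phi\Big(\sum_{p\in I}x_p\Big)\ge\sum_{p\in I}\Phi(x_p)-2\epsilon|I|\,\Psi_\tau(v)/\tau .
\]
Integrate over $t\in[0,M]$ and sum over $I$. With \eqref{core}, the $U$-invariance of $\Psi_M$, and \eqref{live}, this gives
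\[
h_{V_i}(v)\ge(1-14\epsilon)(1-2\epsilon)\Psi_\tau(v)\ge(1-19\epsilon)h_{iM}(v\Pi).
\]
The outer inequality also holds for $i=0$. Applying it to $vF^M$ and using \eqref{dead}, we conclude that
\[
h_{W_{i+1}}(v)\ge(1-\epsilon)h_M(v)+(1-19\epsilon)h_{iM}(vF^M)-3\epsilon h_M(v)\ge(1-19\epsilon)h_{(i+1)M}(v).
\]
So $(W_i)$ is a bridge of loss $19\epsilon$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sets}}\label{app:sets}
The sets $\cR_k$ converge to $\cR_\infty$ in the Hausdorff metric, and $\cR_n$ is a neighborhood of the origin in the span of $\cR_\infty$. So there is a power of two $T\ge2$ with $\cR_T\supseteq(1-\delta/4)\cR_\infty$. Put $\epsilon=\delta/(76(2n+3))$ and $\mathsf L=\log(2\kappa n/\delta)$.

Call an integer $j\in[0,\log_2T)$ \emph{busy} if $[1/(\Lambda2^{j+1}),\Lambda/2^j]$ meets one of the intervals of Lemma~\ref{lem:rates}. Each of those intervals accounts for a run of at most $2+5\log_2\Gamma$ consecutive indices. Hence there are $r=O(n^2\mathsf L)$ busy indices, and the other indices form at most $2n+3$ maximal runs.

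For each busy $j$, take a $(2^j,2^{j+1})$ doubling bridge of loss $\delta/(4r)$. Together these have loss at most $\delta/4$ and size $O(\kappa n^8\delta^{-2}\mathsf L^4)$. For each maximal run $j_1,\dots,j_2$ of other indices, Lemma~\ref{lem:long} applies to $(M,M')=(2^{j_1},2^{j_2+1})$. These bridges have total loss at most $19\epsilon(2n+3)=\delta/4$ and total size $O(\kappa^2n^{11}\delta^{-3}\mathsf L)$. This bound absorbs the previous one, since $\mathsf L^3=O(\kappa n/\delta)$. By Lemma~\ref{lem:compose}, there is a $(1,T)$-bridge $(Y_k)$ of loss $\delta/2$ and of this size. By induction, $Y_k\subseteq\cR_k$.

Let $Z$ be a $(\delta/4)$-sample of $\cR_T$. For $t\in\Z$, let $k\in\{0,\dots,T-1\}$ be congruent to $-t$ modulo $T$, and put
\[
X_t=Y_k+(1-\delta/2)F^kZ .
\]
The two-sided bound in \eqref{inv} follows from $\cR_\infty=\cR_k+F^k\cR_\infty$ and $(1-\delta/2)(1-\delta/4)^2\ge1-\delta$. For $k\ge1$, the first inclusion in \eqref{inv} follows from $Y_k\subseteq G\U+FY_{k-1}$. For $k=0$, since $0\in Z$,
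\[
X_t\subseteq(1-\delta/2)\cR_T\subseteq Y_T\subseteq G\U+FY_{T-1}\subseteq G\U+FX_{t+1}.
\]
This proves the theorem. Using a doubling bridge for every index gives the bound in Remark~\ref{rem:comp}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:mpc}}\label{app:mpc}
In this proof, constants may depend on the system, the noise-free data, $\cK$, and the tuning. They do not depend on $t$, $\be$, or the noise. Limits are taken as $\be\to0$ and are uniform in the noise. Step~4 compares the noisy problem with a nominal one, as in \cite{inherent}.

\textit{Step 1: The estimate.} Let $\Xi_0,\Xi_1$ be the noise-free data matrices, and put $[A_\circ\ \ B_\circ]=\Xi_1\Xi_0^\dagger$. By the fundamental lemma, the image of $\Xi_0$ is $\cV\times\R^{n_u}$. Hence the true successor of $\xi\in\cV$ is $A_\circ\xi+B_\circ u$, and $A_\circ,B_\circ$ map into $\cV$. For $\xi\in\cV$, the vector $A_\circ^l\xi$ consists of $l$ zero inputs and a free response of \eqref{sys}. Thus $\operatorname{rank}A_\circ^{l+1}\le n_x$.

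For small $\be$, the matrix $\tilde\Xi_{\rm tr}$ has the same rank as $\Xi_0$ and differs from it by $O(\be)$. The pseudoinverse is continuous at constant rank, so $(\hat A,\hat B)\to(A_\circ,B_\circ)$.

\textit{Step 2: The terminal sets.} Choose $k\ge n_x+l$ with $\cK\subseteq(1-\delta)\cC_k$. Take $\rho$ so close to one that $(1-\delta)\rho^{-k}<1-\delta/2$ and no eigenvalue of $A_\circ$ has modulus in $[\rho,1)$. Define $\Pi_\circ,F_\circ,G_\circ,\cR_\infty^\circ$ from $(A_\circ,B_\circ)$ as in the design. Then $\hat\Pi\to\Pi_\circ$, and $P$ is well defined for small $\be$ and converges. The image of $\Pi_\circ$ lies in $\cV$ and has dimension at most $n_x$. Since $\hat\Pi$ eventually has the same rank, Theorem~\ref{thm:sets} gives the bound on $s$.

If $u_0,\dots,u_{k-1}\in\U$ steer $\xi\in\cC_k$ to zero, then
\begin{equation}\label{null}
\Pi_\circ\xi=\sum_{t<k}\rho^{-t}F_\circ^tG_\circ u_t\in\rho^{-k}\cR_\infty^\circ .
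\end{equation}
In particular, $\cR_\infty^\circ$ is a neighborhood of the origin in the image of $\Pi_\circ$. Fix a basis of that image, and apply $\hat\Pi$ to it to obtain a basis of the image of $\hat\Pi$. In these bases $(F,G)\to(F_\circ,G_\circ)$, so $\cR_\infty\to\cR_\infty^\circ$ in the Hausdorff metric. Consequently, $g(\xi)=\min\{\vartheta\ge0:\hat\Pi\xi\in\vartheta\cR_\infty\}$ converges uniformly on bounded sets to its noise-free counterpart. By \eqref{inv},
\[
\max\{g(\xi),\mu\|\xi\|_P\}\le\phi_t(\xi)\le\max\{g(\xi)/(1-\delta/2),\mu\|\xi\|_P\}.
\]
By \eqref{null}, the limit of $g$ is at most $(1-\delta)\rho^{-k}$ on $\cK$. The limit of the left-hand side vanishes only at $\xi=0$. So for small $\mu$ there are $c_1,c_2>0$ such that, for all small $\be$ and all $t$,
\begin{equation}\label{equiv}
\phi_t\le1\ \text{ on }\cK,\qquad c_1\|\xi\|\le\phi_t(\xi)\le c_2\|\xi\|\ \text{ on }\R^{n_\xi}.
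\end{equation}
This proves statement 1. Being sublinear, $\phi_t$ is also $c_2$-Lipschitz.

\textit{Step 3: The terminal conditions.} Let $\xi\in\R^{n_\xi}$ and $\vartheta=\phi_t(\xi)$. By \eqref{inv}, $\hat\Pi\xi=Gu+Fx'$ for some $u\in\vartheta\U$ and $x'\in\vartheta X_{t+1}$. Then $\hat\Pi(\hat A\xi+\hat Bu)=\rho x'$. Since $\|\hat A\xi\|_P\le\rho\|\xi\|_P$, we also have $\mu\|\hat A\xi+\hat Bu\|_P\le(\rho+\mu c_0)\vartheta$, with $c_0$ independent of $\mu$. Require $\mu c_0\le(1-\rho)/4$.

Replacing $(\hat A,\hat B)$ by $(A_\circ,B_\circ)$ changes $\phi_{t+1}$ at the successor by $o(1)\vartheta$, by \eqref{equiv}. So for small $\be$, the vector $\xi^+=A_\circ\xi+B_\circ u$ satisfies
\begin{equation}\label{contract}
\phi_{t+1}(\xi^+)\le\bar\rho\,\phi_t(\xi),\qquad\bar\rho=(1+\rho)/2 .
\end{equation}
Let $\ell(\xi^+)$ be the stage cost of the newest input-output pair in $\xi^+$. It is at most $\bar q\vartheta^2/c_1^2$, where $\bar q$ is the largest eigenvalue of $Q$ and $R$. For $\lambda_f\ge\bar q/(c_1^2(1-\bar\rho^2))$, it follows that
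\begin{equation}\label{decrease}
\lambda_f\phi_{t+1}(\xi^+)^2+\ell(\xi^+)\le\lambda_f\phi_t(\xi)^2 .
\end{equation}
Restricted to $\xi\in\cV$ with $\vartheta\le1$, this is statement 2.

\textit{Step 4: The closed loop.} Let $\check J_t$ be the optimal value of the nominal problem at time $t$. This problem uses the true dynamics from $\xi_t$, the same stage cost, input constraints, and terminal ingredients, and no regularization. Applying \eqref{decrease} $L$ times shows that
\begin{equation}\label{upper}
\check J_t\le\lambda_f\phi_t(\xi_t)^2\qquad\text{if }\phi_t(\xi_t)\le1 .
\end{equation}
Put $\ell_t=\|u_t\|_R^2+\|y_t\|_Q^2$ and $\mathsf W(\xi_t)=\sum_{j=1}^l\frac{l+1-j}l\ell_{t-j}$. For some $c_3>0$,
\[
\mathsf W(\xi_t)\ge c_3\|\xi_t\|^2,\qquad\mathsf W(\xi_{t+1})-\mathsf W(\xi_t)=\ell_t-\frac1l\sum_{j=1}^l\ell_{t-j}\le\ell_t-c_3\|\xi_t\|^2 .
\]
Define $\mathsf V_t=\check J_t+\mathsf W(\xi_t)$ and $\bar V=\lambda_f+\max_\cK\mathsf W$. Then $\mathsf V_{t_0}\le\bar V$.

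Suppose that $\mathsf V_t\le\bar V$. We first note that $\mathsf V_t\le c_4\|\xi_t\|^2$ for a constant $c_4>c_3$. If $c_2\|\xi_t\|\le1$, this follows from \eqref{upper}. Otherwise it follows from $\bar V\le\bar Vc_2^2\|\xi_t\|^2$.

The nominal optimal trajectory is bounded, so the fundamental lemma represents it by a bounded $\alpha$. Replace its past outputs by their measured values. This does not affect $\bar\xi_L$, since $L\ge l$. With a slack $\sigma=O(\be)$, we obtain a feasible point of \eqref{mpc}. The optimal value $\bar J_t$ of \eqref{mpc} is attained by coercivity, and
\[
\bar J_t\le\check J_t+O(\be^{\beta_\alpha}+\be^{2-\beta_\sigma})=\check J_t+O(\be^\beta).
\]
In particular, $\|\sigma^*\|=O(\be^{\beta_\sigma/2})$ and $\be\|\alpha^*\|=O(\be^{1-\beta_\alpha/2})$, and both are $O(\be^\beta)$. Hence $(\bar u^*,\bar y^*)$ is within $O(\be^\beta)$ of the true trajectory $(\bar u^*,H_{L+l}(y^d)\alpha^*)$, whose initial window is within $O(\be^\beta)$ of $\xi_t$. By linearity, the true response to $\bar u^*_0,\dots,\bar u^*_{L-1}$ from $\xi_t$ is within $O(\be^\beta)$ of the predicted one.

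Apply Step 3 at time $t+L$ to $\bar\xi_L^*$, which need not lie in $\cV$. This gives $u\in\U$ and $\xi^+$. From $\xi_{t+1}$, the inputs $\bar u_1^*,\dots,\bar u_{L-1}^*,u$ lead the true system to $\xi^++O(\be^\beta)$. By \eqref{contract}, $\phi_{t+L+1}$ is at most $\bar\rho+O(\be^\beta)\le1$ there. So these inputs are feasible for the nominal problem at time $t+1$. The stage and terminal costs are uniformly Lipschitz on bounded sets, and \eqref{decrease} gives
\[
\check J_{t+1}+\ell_t\le\bar J_t+O(\be^\beta)\le\check J_t+O(\be^\beta).
\]
Adding the inequality for $\mathsf W$, we find a constant $c_5$ with
\[
\mathsf V_{t+1}\le(1-c_3/c_4)\mathsf V_t+c_5\be^\beta .
\]
If $c_5\be_{\max}^\beta\le c_3\bar V/c_4$, then $\mathsf V_{t+1}\le\bar V$, and the argument continues by induction. Iterating the last inequality and using $c_3\|\xi_t\|^2\le\mathsf V_t\le c_4\|\xi_t\|^2$ proves statement 3 with $\varrho=\sqrt{1-c_3/c_4}$. \hfill$\square$

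\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $n=2q$ and $\lambda=1-\eta$, and identify $\R^n$ with $\mathbb C^q$. For $\zeta_1,\dots,\zeta_q$ on the unit circle, define a system by
\begin{equation}\label{hard}
x_t=\eta u_t\mathbf 1+\lambda\operatorname{diag}(\zeta)\,x_{t+1},\qquad y_t=\operatorname{Re}\mathbf 1^\top x_t .
\end{equation}
It is minimal if the $n$ numbers $\zeta_j^{\pm1}$ are distinct. Along every bounded trajectory, the $j$th coordinate of $x_0$ equals $\sum_t\eta\lambda^tu_t\zeta_j^t$. The set $\cC_x$ consists of these sums for finitely supported admissible inputs.

\textit{Statement 1.} We adapt the trace-norm and polynomial method of Razborov \cite{razborov}. Take $\zeta_j=e(1/p_j)$ with distinct odd primes $p_j$. Put $M=\prod_jp_j$, and let $\eta\le1/(2M)$. Expectations below are over uniform residues modulo $M$.

By the Chinese remainder theorem, the variables $\operatorname{Re}\zeta_j^k$ are independent. Each has mean zero, variance $1/2$, and fourth moment $3/8$. Their sum $\mathsf X(k)$ satisfies $\mathbb E\mathsf X^4\le3(\mathbb E\mathsf X^2)^2$, so H\"older's inequality gives $\mathbb E|\mathsf X|\ge\sqrt{n/12}$.

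For a bounded input $u$, put $\hat u(k)=M\sum_{t\equiv k}\eta\lambda^tu_t$. The weights $M\sum_{t\equiv k}\eta\lambda^t$ have mean one, and their ratios are at least $\lambda^{M-1}>1/2$. They therefore lie in $(1/2,2)$. So $|\hat u|\le2$ for admissible $u$, and every function bounded by $1/2$ equals $\hat u$ for some finitely supported admissible $u$.

For each residue $a$, let $x^a\in\cC_x$ be the state corresponding to $\hat u(k)=\frac12\operatorname{sign}\mathsf X(k-a)$. Let $u^a$ be an input that drives $cx^a$ to zero as in the hypothesis. Evaluating the functional $x\mapsto\sum_j\operatorname{Re}(\zeta_j^{-a}x_j)$ at $cx^a$ gives
\[
\sum_t\eta\lambda^tu^a_t\,\mathsf X(t-a)=\tfrac c2\,\mathbb E|\mathsf X| .
\]
Let $w^a$ be $u^a$ with its first $L$ entries set to zero. This changes the left-hand side by at most $q\eta L$. The $M\times M$ matrix $V_{ak}=\frac12\hat w^a(k)$ has rank at most $d$ and entries in $[-1,1]$, and
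\begin{equation}\label{corr}
\mathbb E_{a,k}V_{ak}\mathsf X(k-a)\ge c\sqrt n/14-n\eta L .
\end{equation}

Consider the polynomial
\[
\varphi(z)=\mathbb E_{a,k}V_{ak}\prod_j\big(1+z\operatorname{Re}\zeta_j^{k-a}\big)=\sum_i\varphi_iz^i .
\]
Its coefficient $\varphi_1$ is the left-hand side of \eqref{corr}. For $z\in[-1,1]$ the product is nonnegative with mean one, so $|\varphi(z)|\le1$. The coefficient of $z^i$ in the product is a function of $k-a$ whose Fourier coefficients are $0$ or $2^{-i}$. The corresponding circulant matrix thus has operator norm at most $M2^{-i}$. The trace norm of $V$ is at most $\sqrt d\,M$, and therefore $|\varphi_i|\le\sqrt d\,2^{-i}$.

Truncate $\varphi$ after degree $i_0=1+\lfloor\frac12\log_2d\rfloor$. The discarded part is at most one in modulus on $[-1,1]$, so the truncated polynomial is bounded by two there. Bernstein's inequality at the origin gives $\varphi_1\le2i_0\le2+\log_2d$. Together with \eqref{corr}, this is \eqref{lower}.

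\textit{Statement 2.} Take $q=1$ and $\zeta=\exp(\mathrm i)$ in \eqref{hard}. Suppose that, for a fixed $s$, a set $X_\eta$ as described exists for every $\eta\in(0,1)$. It lies in the unit disk. It is a polygon with at most $2^s$ vertices, because a polyhedron with $s$ inequalities has at most $2^s$ nonempty faces. Control invariance means $X_\eta\subseteq[-\eta,\eta]+\lambda\zeta X_\eta$. Moreover,
\[
\max_{x\in X_\eta}\operatorname{Re}x\ge\tfrac12\sum_t\eta\lambda^t|\cos t|\ge\tfrac12\sum_t\eta\lambda^t\cos^2t\longrightarrow\tfrac14\qquad(\eta\to0).
\]
Along a subsequence, the vertices converge. The limit is a polygon $X_0\ne\{0\}$ with $\zeta^{-1}X_0\subseteq X_0$. A point of largest modulus in $X_0$ has infinitely many distinct images under powers of $\zeta^{-1}$. All of them are vertices of $X_0$, which is a contradiction. \hfill$\square$

\end{document}
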